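# Two-sample test of stochastic block models at the limit of sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how sparse two networks with a common community structure can be before a difference between their edge probabilities becomes undetectable. Let $s$ be the average degree times the squared relative spread of the edge probabilities. For every fixed alternative, and at all densities, the detection threshold is $s\asymp n^{-1/\kappa}$, where $\kappa$ is the number of edges of the smallest tree that registers the difference. A resampling test attains this threshold, has a finite-sample level guarantee, and uses no community detection. When $s$ is polynomially small, the test is consistent whenever any test is, for any number of communities. If the spread also vanishes, the optimal limiting power is found exactly. Finally, the largest finite $\kappa$ possible with $K$ communities is determined for every $K$. It equals $1,3,5,9,13,21,31,45,\dots$ and grows like $3^{K/3}$.

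## 1. Introduction

The same individuals are often linked in several ways, and one wants to know whether two kinds of link follow the same pattern. The stochastic block model (SBM) [1] makes this precise: nodes belong to hidden communities, and the question is whether two community-wise edge probability matrices agree.

Tests for this problem usually begin by estimating the communities [2, 3, 4]. Wu and Hu [4] treat logarithmic degrees by resampling entry-wise deviations. Their abstract mentions edge probabilities of order $n^{-1}/\log n$, although their theorems require diverging degrees. Presumably $\log n/n$ was meant, but the literal reading raises a question. At that density almost every node is isolated. Can the two networks still be compared, and how much sparser can they be?

The answer is governed by the signal-to-noise ratio $s$ defined in (1). Minimax theory places the worst-case boundary at $s\asymp1$ [5, 6], but particular alternatives can be much easier. Against an Erdős–Rényi null, degree statistics can succeed below this boundary [7]. Bangachev and Bresler [8] show that, against $G(n,1/2)$ and with communities of linear size, counts of edges, two-edge stars and 4-cycles do as well as any polynomial of constant degree. Less is known when the null has communities too. Skeja et al. [9] obtain sharp thresholds for low-degree polynomial tests in some such problems. Dan [10] observes that a three-edge path can register a degree-preserving difference, and proves upper bounds for non-constant nulls without matching lower bounds.

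We prove matching bounds, over all tests, and show that trees decide the problem. Tree densities are known to carry the same information as colour refinement [11, 12, 13], so it remains to ask how large a tree may be needed. Dimension arguments give exponential or larger upper bounds on the size of a distinguishing graph [14], and lower bounds are known for larger treewidth [15]. We find the exact size for trees in weighted graphs, which to our knowledge is new.

Several of our tools are borrowed. Calibration by swapping edges between networks is due to Auerbach [16]. Centred subgraph counts and their orthogonal decomposition are standard [17, 18]. Our lower bound adapts the information-percolation method of Polyanskiy and Wu [19] from label reconstruction to testing between two block models.

Section 2 sets up the problem. Section 3 gives the test and the main theorems, and Section 4 works out examples. Section 5 drops the common membership, and Section 6 concludes. All proofs are in the supplementary materials that follow.

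## 2. Two sample test problem on very sparse networks

We observe adjacency matrices $A_1,A_2$ on the same $n$ nodes. Given a membership vector $g\in\{1,\dots,K\}^n$, the entries $A_{\ell,ij}$, for $i<j$ and $\ell=1,2$, are independent Bernoulli variables with means $B_{\ell,g_ig_j}$. The hypotheses are
$$H_0:B_1=B_2\quad\text{vs}\quad H_1:B_1\ne B_2 .$$
The statistic of [4] is built from the sums of $A_{1,ij}-A_{2,ij}$ over $j$ in an estimated community. When almost all nodes are isolated, no useful estimate of $g$ exists, so a different construction is needed.

**Assumption 1.** The labels $g_i$ are independent with law $\pi$, and $\pi_k>0$ for all $k$.

**Assumption 2.** $B_{\ell,kl}=p(1+\epsilon C_{\ell,kl})$, where $C_1,C_2$ are symmetric with entries in $[-1,1]$, $0<p\le1/2$, and $0<\epsilon\le\epsilon_0$ for a constant $\epsilon_0<1$.

Everything except $\epsilon_0$ may depend on $n$, including $K$. Assumption 2 covers all matrices whose entries are at most $1/2$ and within a bounded ratio of each other. Some results concern a fixed alternative.

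**Assumption 3.** $K$, $\pi$ and $C_1\neq C_2$ do not depend on $n$.

Put
$$s=\frac{2np\epsilon^2}{1-p},\qquad W=\frac{C_1+C_2}2,\qquad H=\frac{C_1-C_2}2. \tag{1}$$
For fixed $\epsilon$, the quantity $s$ has the order of the average degree. It is also small in denser networks whose edge probabilities are nearly constant. Let $\mathbb P_n$ be the law of $(A_1,A_2)$, and let $\mathbb Q_n$ be the null law obtained by replacing both $C_\ell$ by $W$.

For a graph $T$ with $e(T)$ edges and a set $F\subseteq E(T)$, define
$$t(T,F)=\mathbb E\prod_{uv\in F}H_{x_ux_v}\prod_{uv\in E(T)\setminus F}W_{x_ux_v},$$
where the $x_u$ are independent with law $\pi$. We call $(T,F)$ a *marked tree* if $T$ is a tree and $F\ne\emptyset$. Let
$$I_j=\frac1{(j+1)!}\sum_{(T,F)}t(T,F)^2,\qquad \kappa=\min\{j:I_j>0\},$$
where the sum is over marked trees on $\{1,\dots,j+1\}$ and $\min\emptyset=\infty$. We call $\kappa$ the *order* of the alternative.

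## 3. Resampling method

Let $\hat p$ be the average of the two observed edge densities, and put
$$D^-_{ij}=A_{1,ij}-A_{2,ij},\qquad D^+_{ij}=A_{1,ij}+A_{2,ij}-2\hat p .$$
First, given $(T,F)$, fix disjoint node sets $N_u$, $u\in V(T)$, each of size $\lfloor n/|V(T)|\rfloor$, and compute
$$X(T,F)=\sum_{\phi:\ \phi(u)\in N_u}\ \prod_{uv\in F}D^-_{\phi(u)\phi(v)}\prod_{uv\in E(T)\setminus F}D^+_{\phi(u)\phi(v)} .$$
For a tree, summing from the leaves inwards takes $e(T)$ matrix–vector products. The step across a marked edge forms $\sum_j(A_{1,ij}-A_{2,ij})f_j$. This is an entry-wise deviation in which a rooted tree count $f$ replaces the community indicator.

Second, create $M$ independent copies of the data. In each copy, swap $A_{1,ij}$ and $A_{2,ij}$ with probability $1/2$, independently over pairs. With $X^{(m)}$ the statistic of the $m$-th copy, set
$$q(T,F)=\frac{1+\#\{m:|X^{(m)}(T,F)|\ge|X(T,F)|\}}{M+1}.$$

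Third, let $(T_1,F_1)$ be the 4-cycle with all edges marked, and let $(T_j,F_j)$, $j\ge2$, list the marked trees by increasing size. Fix $\alpha\in(0,1)$. The *tree test* rejects if $q(T_j,F_j)\le\alpha/(j(j+1))$ for some $j\le J$. We let $M,J\to\infty$, as slowly as desired.

**Theorem 1.** *For all $n$, $M$ and $J$, the tree test has size at most $\alpha$. This holds for any common link probability matrix, with or without block structure.*

The next theorem says when the test is consistent. Its lower bounds apply to every test that has level $\alpha$ under the single law $\mathbb Q_n$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $ns^{d+1}\to0$ for some fixed integer $d\geq1$. Put*
$$\mathcal I_n=\sum_{j=1}^d ns^jI_j .$$

*(a) If $\mathcal I_n\to\infty$, the power of the tree test tends to 1.*

*(b) If $\mathcal I_n\not\to\infty$, no level $\alpha$ test has power tending to 1.*

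*(c) If $\mathcal I_n\to0$, every level $\alpha$ test has power at most $\alpha+o(1)$.*

On the boundary, $\mathcal I_n$ gives the exact power. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\epsilon\to0$ and $\mathcal I_n\to\mu^2$ with $0<\mu<\infty$. Then every level $\alpha$ test has power at most $\Phi(\mu-z_{1-\alpha})+o(1)$. This power is attained by a resampling test that is tuned to the alternative and valid under every null of Theorem 1.*

For a fixed alternative the condition $ns^{d+1}\to0$ can be removed. We read $n^{1/\infty}$ as 1.

**Corollary 1.** *Suppose that Assumptions 1–3 hold. If $sn^{1/\kappa}\to\infty$, the power of the tree test tends to 1. If $sn^{1/\kappa}\to0$, every level $\alpha$ test has power at most $\alpha+o(1)$.*

For fixed $\epsilon$, the limit of sparsity is therefore $p\asymp n^{-1-1/\kappa}$. At $p\asymp n^{-1}/\log n$, the detectable alternatives are exactly those of finite order.

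We next describe $\kappa$. Write $\langle f,h\rangle=\sum_k\pi_kf_kh_k$, and let matrices act by $(Wf)_k=\sum_lW_{kl}\pi_lf_l$. For a rooted tree $T$ whose root has subtrees $T_1,\dots,T_a$ below it, define the pointwise product $f_T=\prod_iWf_{T_i}$, with $f_T=\mathbf 1$ for a single vertex. Let
$$V_m=\operatorname{span}\{f_T:e(T)\le m\},\qquad V_{-1}=\{0\},\qquad V_\infty=\bigcup_mV_m .$$
The space $V_\infty$ is the smallest $W$-invariant algebra containing $\mathbf 1$. It consists of the functions that are constant on the cells of the coarsest equitable partition of $W$.

**Lemma 1.** *If $HV_\infty=\{0\}$, then $\kappa=\infty$. Otherwise let $m$ be least with $HV_m\ne\{0\}$. Then $\kappa=2m+1$ if $\langle f,Hh\rangle\ne0$ for some $f,h\in V_m$, and $\kappa=2m+2$ if not.*

A distribution with $K$ atoms is determined among such distributions by $2K-1$ moments, which suggests that a finite order is at most $2K-1$. This is true only for $K\le3$. Define
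$$r_1=0,\qquad r_K=\max_{1\le a<K}a\,(r_{K-a}+1). \tag{2}$$

**Theorem 4.** *For every $K$ and every $\pi$, the largest finite order of an alternative is $\kappa_K=2r_K+1$. The first five values are $1,3,5,9,13$, and for $j\ge2$,*
$$\kappa_{3j}=23\cdot3^{j-2}-2,\qquad \kappa_{3j+1}=33\cdot3^{j-2}-2,\qquad \kappa_{3j+2}=47\cdot3^{j-2}-2 .$$

Thus, with $K$ communities, no threshold lies strictly between $s\asymp n^{-1/\kappa_K}$ and $s\asymp1$, and the first of these is attained.

## 4. Examples

### 4.1. Two communities

Let $\pi=(1/2,1/2)$, $z=(1,-1)^\top$, $w=\langle z,W\mathbf 1\rangle$ and
$$H=a\mathbf 1\mathbf 1^\top+b(\mathbf 1z^\top+z\mathbf 1^\top)+czz^\top .$$
The definitions give the following table.

| Case | $\kappa$ | $I_\kappa$ | Threshold for $p$ at fixed $\epsilon$ |
|---|---|---|---|
| $a\ne0$ | 1 | $a^2/2$ | $n^{-2}$ |
| $a=0$, $b\ne0$ | 2 | $b^2(b^2+2w^2)/2$ | $n^{-3/2}$ |
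| $a=b=0$, $cw\ne0$ | 3 | $c^2w^4/2$ | $n^{-4/3}$ |
| $a=b=w=0$, $c\neq0$ | $\infty$ | – | $n^{-1}$ |

The alternatives simulated in [4] belong to the first row.

### 4.2. Every order occurs

Let $y$ have mean zero and $K$ distinct entries, and take $W\propto\mathbf 1y^\top+y\mathbf 1^\top$. Then $V_m$ consists of the polynomials in $y$ of degree at most $m$. Let $h_0,\dots,h_{K-1}$ be the orthonormal polynomials. By Lemma 1, $H\propto h_mh_m^\top$ has order $2m+1$, and $H\propto h_mh_{m+1}^\top+h_{m+1}h_m^\top$ has order $2m+2$.

### 4.3. Four communities and order nine

Take four equally likely communities and
$$B_1=\frac p7\begin{pmatrix}13&6&9&12\\6&8&4&6\\9&4&9&2\\12&6&2&4\end{pmatrix},\qquad B_2=\frac p7\begin{pmatrix}13&6&9&12\\6&6&8&4\\9&8&1&6\\12&4&6&2\end{pmatrix}.$$
Here $\epsilon=6/7$ and $H\propto hh^\top$ with $h=(0,1,-2,1)^\top$. Put $z=(3,-1,-1,-1)^\top$ and $y=(0,-1,0,1)^\top$. Then
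$$V_1=\operatorname{span}\{\mathbf 1,z\},\qquad V_2=V_3=\operatorname{span}\{\mathbf 1,z,y\}=h^\perp,\qquad V_4=\mathbb R^4 .$$
Hence $\kappa=9$, and a consistent test exists if and only if $p\gg n^{-10/9}$. With the same $C_1,C_2$ and $p=1/2$, the condition is $\epsilon\gg n^{-5/9}$.

## 5. Networks without a common membership

The same methods compare two unrelated SBMs $(\pi,C)$ and $(\pi',C')$, with edge probabilities $p(1+\epsilon C_{kl})$ and $p(1+\epsilon C'_{kl})$ as in Assumptions 1 and 2. Let $\tau$ be the least number of edges of a tree whose density $\mathbb E\prod_{uv}C_{x_ux_v}$ differs between the two models.

**Theorem 5.** *Let the two models be fixed, with $\tau<\infty$. The total variation distance between the laws of the two networks tends to 1 if $ns^\tau\to\infty$, and to 0 if $ns^\tau\to0$. Over all pairs of models with at most $K\ge2$ communities each, the largest finite $\tau$ is*
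$$\tau_K=\max_{1\le a<K}(2a+1)(r_{K-a}+1).$$

The last assertion is a sharp quantitative form, for weighted graphs, of the tree characterisation in [11, 12]. The first values are as follows.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa_K$ | 3 | 5 | 9 | 13 | 21 | 31 | 45 | 67 | 97 |
| $\tau_K$ | 3 | 6 | 10 | 15 | 25 | 35 | 55 | 80 | 115 |

## 6. Conclusion

Two block models can be compared far below the density at which their communities can be estimated. The smallest tree that registers the difference sets the limit, and this tree can be exponentially large in $K$. High orders require exact cancellations; Theorem 2 covers approximate ones as well.

We have not found the exact boundary power for fixed $\epsilon$, and for $\kappa=\infty$ we locate the threshold only up to its order of magnitude. The power results use independent random labels and are asymptotic. We report no simulations.

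## Supplementary materials

### S1. A bound on the divergence

Consider two models $(\pi,C_1,C_2)$ and $(\pi',C_1',C_2')$ that satisfy Assumptions 1 and 2 with the same $p$ and $\epsilon$. Let $\mathbb P,\mathbb P'$ be their laws. For a graph $G$ whose edges have colours $c(uv)\in\{1,2\}$, put $w(G)=\mathbb E\prod_{uv}C_{c(uv),x_ux_v}$, and define $w'(G)$ likewise. Let
$$\Delta_j=\frac1{2^j(j+1)!}\sum_G\{w(G)-w'(G)\}^2,$$
where the sum is over coloured trees on $\{1,\dots,j+1\}$.

**Lemma 2.** *Let $L\ge2$ and $d\ge1$. There are constants $c_1=c_1(L,\epsilon_0)\ge1$ and $c_2=c_2(L,\epsilon_0,d)$ such that, for $s\le1/(2c_1)$,*
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{1+c_2s}{2(1-1/L)^d(1-\epsilon)^{2d}}\sum_{j=1}^dns^j\Delta_j+n(c_1s)^{d+1}+c_1s^2 .$$

**Proof.** *Step 1: comparison with an erasure experiment.* Put
$$\theta=\frac{L^2s}{(1-\epsilon)^2},\qquad \eta=\frac\theta{2n},$$
and take $c_1$ so large that $3\theta\le1/2$. Each entry $A_{\ell,ij}$ is the output of a channel with input $a=C_{\ell,g_ig_j}$. Consider a second channel, which returns an erasure with probability $1-\eta$ and otherwise a random sign with mean $a/L$.

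For inputs $a,b\in[-1,1]$, the divergence between the outputs of the first channel is at most
$$\frac{p^2\epsilon^2(a-b)^2}{2(1-\epsilon)^2p(1-p)}=\frac{\eta(a-b)^2}{2L^2}.$$
This follows from Taylor's formula, because $u(1-u)\ge(1-\epsilon)^2p(1-p)$ when $|u-p|\le p\epsilon$. By Pinsker's inequality, the divergence for the second channel is at least the same amount.

Now replace the first channel by the second, one entry at a time. This is the tensorisation argument for less noisy channels used in [19]. Condition on the outputs at all other entries. Both channels are affine in their input. So, under each model, the conditional law of the remaining output is the channel applied to the conditional mean of its input. By the chain rule, the replacement cannot decrease the divergence.

After all replacements, the unerased entries form a two-coloured multigraph $\Gamma$. Each coloured edge is present independently with probability $\eta$, and $\Gamma$ is independent of the labels. Given $\Gamma$, the signs on different components are independent under both models. Therefore
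$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\mathbb E\sum_{G\text{ component of }\Gamma}\mathrm{KL}(\nu_G\|\nu'_G),$$
where, for $G$ with $e$ edges and $y\in\{\pm1\}^e$,
$$\nu_G(y)=2^{-e}\sum_{R\subseteq E(G)}L^{-|R|}w(R)\prod_{f\in R}y_f .$$
Both $\nu_G(y)$ and $\nu_G'(y)$ lie between $2^{-e}(1-1/L)^e$ and $2^{-e}(1+1/L)^e$.

*Step 2: small trees.* Let $G$ be a tree with $e\le d$ edges. The inequality $u\log(u/v)-u+v\le(u-v)^2/(2\min\{u,v\})$ and Parseval's identity give
$$\mathrm{KL}(\nu_G\|\nu_G')\le\frac1{2(1-1/L)^e}\sum_{R\subseteq E(G)}L^{-2|R|}\{w(R)-w'(R)\}^2 .$$
A given $G$ is a component with probability at most $\eta^e$. Summed over $G$, the terms with $R=E(G)$ therefore contribute at most
$$\frac{ns^e\Delta_e}{2(1-1/L)^e(1-\epsilon)^{2e}}.$$
For any other $R$, the densities factor over components with fewer than $e$ edges, and each factor has absolute value at most 1. Hence $\{w(R)-w'(R)\}^2=O(\sum_{j<e}\Delta_j)$. These terms contribute $O(ns^e\sum_{j<e}\Delta_j)$, which is $O(s\sum_{j<e}ns^j\Delta_j)$.

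*Step 3: other components.* A component with $v$ vertices has at most $v^2$ edges, so its divergence is at most $v^2\log3\le2v^2$. The expected number of coloured trees on $v$ vertices contained in $\Gamma$ is
$$\binom nvv^{v-2}(2\eta)^{v-1}\le \frac{n3^v\theta^{v-1}}{v^2}.$$
A component that is not a tree contains a spanning tree and one more coloured edge, which costs a further factor of at most $v^2\eta$. So the components not covered by Step 2 contribute at most
$$2n\sum_{v\ge d+2}3^v\theta^{v-1}+\sum_{v\ge2}v^2(3\theta)^v\le n(c_1s)^{d+1}+c_1s^2$$
for $c_1$ large enough. ∎

For the pair $\mathbb P_n,\mathbb Q_n$, expanding $C_\ell=W\pm H$ shows that a tree $T$ with colouring $c$ has
$$w-w'=\sum_{F\ne\emptyset}t(T,F)\prod_{f\in F}(-1)^{c(f)-1}.$$
Averaging the square over colourings gives $\Delta_j=I_j$.

### S2. Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Under the null, the swaps form a group that preserves the law of the data. The data and the $M$ copies are therefore exchangeable, so $P(q(T,F)\le u)\le u$ for all $u\geq0$. A union bound and $\sum_j1/(j(j+1))=1$ finish the proof. ∎

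For the power, put $\sigma^2=2p(1-p)$, $\delta=\sqrt{s/n}$ and
$$Y^+_{ij}=\frac{A_{1,ij}+A_{2,ij}-2p}\sigma,\qquad Y^-_{ij}=\frac{A_{1,ij}-A_{2,ij}}\sigma .$$
Given $g$, the vectors $(Y^+_{ij},Y^-_{ij})$ are independent, with means $\delta(W_{g_ig_j},H_{g_ig_j})$ and bounded second moments. A swap multiplies $Y^-_{ij}$ by an independent uniform sign $\xi_{ij}$ and changes neither $Y^+$ nor $\hat p$.

Let $T$ be a fixed graph with $v$ vertices, some possibly isolated. Let $\mathcal F$ be a nonrandom set of injective maps $V(T)\to\{1,\dots,n\}$ with $|\mathcal F|\asymp n^v$. Define
$$U(T,F)=\frac1{|\mathcal F|\,\delta^{e(T)}}\sum_{\phi\in\mathcal F}\ \prod_{f\in F}Y^-_{\phi(f)}\prod_{f\in E(T)\setminus F}Y^+_{\phi(f)} .$$
Split each factor into its conditional mean and a centred part. Then $U=\sum_{R\subseteq E(T)}U_R$, where $U_R$ uses the centred parts exactly on $R$.

**Lemma 3.** *We have $\mathbb EU_\emptyset=t(T,F)$ and $\operatorname{Var}U_\emptyset=O(1/n)$. If $R$ has $j\ge1$ edges and touches $u$ vertices, then $\mathbb EU_R^2=O(n^{j-u}s^{-j})$. The constants do not depend on the model. The same holds under $\mathbb Q_n$, and for a swapped copy, with $H$ replaced by 0.*

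**Proof.** The sum $U_\emptyset$ is an average of bounded terms with mean $t(T,F)$, and two terms are independent when the maps have disjoint images. In $U_R$, the terms for $\phi$ and $\psi$ are orthogonal given $g$ unless $\phi(R)=\psi(R)$. There are $O(n^{2v-u})$ such pairs, and each contributes $O(n^{-2v}\delta^{-2j})$. ∎

In a forest $u\ge j+1$. So, with $\bar s=\min\{s,1\}$, every forest $T$ with at most $e$ edges satisfies
$$U(T,F)=t(T,F)+O_p\big((n\bar s^{\,e})^{-1/2}\big). \tag{3}$$

**Lemma 4.** *Let $(T,F)$ be a marked tree, possibly depending on $n$, with a bounded number $e$ of edges. Suppose that $n\bar s^{\,e}t(T,F)^2\to\infty$, and that every marked tree with fewer edges has density $o(|t(T,F)|)$. Then the power of the tree test tends to 1.*

**Proof.** Let $U_0$ be the statistic $U$ for one unmarked edge and all injective maps. Then $D^+_{ij}/\sigma=Y^+_{ij}-\delta U_0$. Since $n\bar s\to\infty$, (3) gives $U_0=O_p(1)$. With $\mathcal F$ the set of maps defining $X$,
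$$\frac{X(T,F)}{|\mathcal F|(\sigma\delta)^e}=\sum_{G\subseteq E(T)\setminus F}(-U_0)^{|G|}\,U(T-G,F),$$
where $T-G$ retains all vertices. For $G\ne\emptyset$, the forest $T-G$ has a marked component with fewer than $e$ edges, so $t(T-G,F)=o(|t(T,F)|)$.

By (3), the right-hand side is $t(T,F)(1+o_p(1))$. For a swapped copy all these densities vanish, so it is $o_p(|t(T,F)|)$. Hence
$$\mathbb E\,q(T,F)\le\frac1{M+1}+P(|X^{(1)}|\ge|X|)\to0 .$$
The position of $(T,F)$ in the list is bounded, so the test rejects with probability tending to 1. ∎

**Proof of Theorem 2.** Note that $s\to0$. For (a), choose the marked tree with at most $d$ edges that maximises $ns^{e(T)}t(T,F)^2$. This maximum tends to infinity. By maximality, each smaller marked tree has density at most $\sqrt s\,|t(T,F)|$ in absolute value. Lemma 4 applies.

By Lemma 2 with $L=2$, both $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)$ and $\mathrm{KL}(\mathbb Q_n\|\mathbb P_n)$ are $O(\mathcal I_n)+o(1)$. A level $\alpha$ test with power $\beta$ forces
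$$\mathrm{KL}(\mathbb Q_n\|\mathbb P_n)\ge(1-\alpha)\log\frac1{1-\beta}-\log2 .$$
Applying this along a subsequence on which $\mathcal I_n$ is bounded proves (b). Pinsker's inequality proves (c). ∎

**Proof of Corollary 1.** For finite $\kappa$, apply Lemma 4 to a marked tree with $\kappa$ edges and nonzero density, and apply Theorem 2(c) with $d=\kappa$.

Let $\kappa=\infty$. If $s\to0$, letting $d\to\infty$ in Lemma 2 gives $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le c_1s^2\to0$. If $s\to\infty$, use the fully marked 4-cycle. Its density is the sum of the fourth powers of the eigenvalues of the operator $H$, which is positive. By Lemma 3, $U$ converges in probability to this density for the data, and to 0 for a swapped copy. Conclude as in Lemma 4. ∎

### S3. Proof of Theorem 3

Consider
$$Z=\sum_{(S,F)}\delta^{e(S)}t(S,F)\prod_{f\in F}Y^-_f\prod_{f\in E(S)\setminus F}Y^+_f ,$$
summed over the marked subtrees of the complete graph on $\{1,\dots,n\}$ with at most $d$ edges. The coefficients are those of the alternative and are kept fixed. Reject when $(1+\#\{m:Z^{(m)}\ge Z\})/(M+1)\le\alpha$. This test is valid by the proof of Theorem 1.

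*Step 1: reduction to centred variables.* Taking all injective maps in $U$, the trees with $j$ edges contribute
$$\frac{(1+o(1))ns^j}{(j+1)!}\sum_{(T,F)}t(T,F)\,U(T,F)$$
to $Z$, where the sum is the one in the definition of $I_j$. By passing to subsequences, we may assume that each $ns^j$ converges in $[0,\infty]$. If $ns^j\to0$, this contribution is $o_p(1)$ by (3). So we may lower $d$ until $ns^d$ is bounded away from zero. Since $s\le4np\epsilon^2$ and $\epsilon\to0$, we then have $n(np)^d\to\infty$.

As $\mathcal I_n$ is bounded, $t(T,F)=O((ns^j)^{-1/2})$. Lemma 3 gives $U-t-U_{E(T)}=O_p((ns^{j-1})^{-1/2})$, so these remainders contribute $O_p(\sqrt s)$ to $Z$. Let $Z^\circ$ be $Z$ with every factor centred given $g$. Then $Z=\mu^2+Z^\circ+o_p(1)$ under $\mathbb P_n$. Under $\mathbb Q_n$, and for a swapped copy, $Z=Z^\circ+o_p(1)$.

*Step 2: normality.* We show that, under either law, the versions of $Z^\circ$ for the data and for two swapped copies converge jointly to independent $N(0,\mu^2)$ variables.

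Condition on $g$. Attach to each pair of nodes the vector formed by the centred $Y^+$, the centred $Y^-$, $\xi^{(1)}Y^-$ and $\xi^{(2)}Y^-$. These vectors are independent and centred. Their covariance matrices equal the identity up to $O(\epsilon)$, and their absolute moments of order $b\ge2$ are $O(p^{1-b/2})$.

A linear combination of the three statistics, with coefficients $a_1,a_2,a_3$, has the form $\sum_Sh_S$. Here $h_S$ is multilinear in the vectors on the edges of $S$, with coefficients $O(n^{-(e(S)+1)/2})$. The three statistics use different monomials because $F\ne\emptyset$. Hence the variance tends to $\mu^2\sum a_i^2$.

Expand a moment of $\sum_Sh_S$. A tuple of trees contributes only if each edge used is used at least twice. Group its trees into clusters connected by shared edges. A cluster of $b\geq2$ trees of sizes $e_1,\dots,e_b$ with $j$ distinct edges has at most $j+1$ vertices, and $\max_ie_i\le j\le\frac12\sum_ie_i$. The total absolute contribution of such clusters is
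$$O\Big(n(np)^j\prod_{i=1}^b\{n(np)^{e_i}\}^{-1/2}\Big).$$
This is $O(n^{1-b/2})$ if $np\ge1$, and $O(\{n(np)^d\}^{1-b/2})$ if $np<1$. It is thus bounded for $b=2$ and tends to zero for $b\ge3$.

Only tuples made of pairs of identical trees remain. The requirement that different pairs share no edge changes their total by $O(1/n)$. So all moments converge to Gaussian moments, uniformly in $g$, and the claim follows.

*Step 3: power of the test.* As in Hoeffding [20], Step 2 shows that the empirical distribution function of the $Z^{(m)}$ at $x$ has mean tending to $\Phi(x/\mu)$ and variance tending to 0. The $p$-value is therefore $1-\Phi(Z/\mu)+o_p(1)$. Since $Z/\mu$ converges to $N(\mu,1)$ under $\mathbb P_n$, the power tends to $\Phi(\mu-z_{1-\alpha})$.

*Step 4: optimality.* Letting $n\to\infty$ and then $L\to\infty$ in Lemma 2 gives
$$\limsup\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le\mu^2/2 .$$
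The right-hand side is the divergence between the two limit laws of $Z$. Fix $\gamma>0$. Choose a finite partition of $\mathbb R$ into intervals $O_i$ on which these two normal laws have divergence at least $\mu^2/2-\gamma$. Put
$$\tilde{\mathbb P}_n=\sum_i\mathbb P_n(Z\in O_i)\,\mathbb Q_n(\,\cdot\mid Z\in O_i).$$
The chain rule gives $\mathrm{KL}(\mathbb P_n\|\tilde{\mathbb P}_n)\le\gamma+o(1)$.

For any level $\alpha$ test $\psi$, the numbers $\mathbb E_{\mathbb Q_n}[\psi\mid Z\in O_i]$ define a test between the two normal laws of size at most $\alpha+o(1)$. Its power is $\mathbb E_{\tilde{\mathbb P}_n}\psi+o(1)$. The Neyman–Pearson lemma and Pinsker's inequality now give
$$\mathbb E_{\mathbb P_n}\psi\le\Phi(\mu-z_{1-\alpha})+\sqrt{\gamma/2}+o(1).$$
Let $\gamma\to0$. ∎

### S4. Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** Let $(T,F)$ be a marked tree with $t(T,F)\ne0$. Contracting its unmarked edges gives a tree with at least two leaves. Each leaf comes from an unmarked rooted subtree $S$ attached by one marked edge, and $t(T,F)$ is linear in $Hf_S$. So $Hf_S\ne0$, which shows that $m$ is finite and $e(S)\ge m$. Hence $e(T)\ge2m+|F|$. If $e(T)=2m+1$, then $|F|=1$ and $t(T,F)=\langle f_S,Hf_{S'}\rangle$ with $f_S,f_{S'}\in V_m$.

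Conversely, if $\langle f,Hh\rangle\neq0$ for some $f,h\in V_m$, bilinearity gives such a tree. In any case $Hf_S\ne0$ for some $S$ with $m$ edges, and $\langle Hf_S,Hf_S\rangle>0$ is the density of a marked tree with $2m+2$ edges. ∎

The spaces $V_m$ make sense for any linear operator $W$ on the functions on a finite set. They form the smallest increasing family of subspaces with
$$\mathbf 1\in V_0,\qquad V_mV_{m'}\subseteq V_{m+m'},\qquad WV_m\subseteq V_{m+1}. \tag{4}$$
Recall that an algebra of functions containing $\mathbf 1$ consists of all functions constant on the cells of some partition.

Start from $\mathcal A_0=\mathbb R\mathbf 1$. While $\mathcal A_j$ is not $W$-invariant, choose $y\in W\mathcal A_j\setminus\mathcal A_j$, and let $\mathcal A_{j+1}$ be the algebra generated by $\mathcal A_j$ and $y$. This chain ends at $V_\infty$.

**Lemma 5.** *If $\dim\mathcal A_j=k$, then $\mathcal A_j\subseteq V_{r_k}$.*

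**Proof.** This is clear for $j=0$. Assume it for $j$ and write $r=r_k$, so that $y\in V_{r+1}$. Let $y$ take $a_\omega+1$ values on the cell $\omega$ of $\mathcal A_j$, and put $a=\sum_\omega a_\omega\geq1$. The functions $\mathbf 1_\omega y^i$, $0\le i\le a_\omega$, form a basis of $\mathcal A_{j+1}$, which therefore has dimension $k+a$.

If every $a_\omega\le a-1$, these functions lie in $V_{r+(a-1)(r+1)}$. Otherwise $y$ is constant on all cells except one cell $\omega$. Subtracting an element of $\mathcal A_j$, we may assume that $y$ vanishes off $\omega$. Then $\mathbf 1_\omega y^i=y^i\in V_{i(r+1)}$ for $1\le i\le a$. In both cases $\mathcal A_{j+1}\subseteq V_{a(r+1)}$, and $a(r+1)\le r_{k+a}$ by (2). ∎

**Lemma 6.** *For every $\pi$ on $K$ points there is a symmetric $W$ with $V_{r_K}=\mathbb R^K\ne V_{r_K-1}$.*

**Proof.** We use induction on $K$, the case $K=1$ being trivial. Let $a$ attain the maximum in (2), and put $r=r_{K-a}$. Merge a set $\omega$ of $a+1$ points into one point. Let $W^0$, with spaces $V_m^0$, be given by induction on the resulting $K-a$ points. Choose a unit vector $z\perp V^0_{r-1}$.

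Lift these objects to the $K$ points. Then $V_r^0$ becomes the algebra $\mathcal A$ of functions constant on $\omega$, and $W^0$ maps every function into $\mathcal A$. Choose $y$ that vanishes off $\omega$, has mean zero, and takes $a+1$ distinct values on $\omega$. Then $y\perp\mathcal A$, and $\mathcal Ay^i=\mathbb Ry^i$ for $i\ge1$. Define $W=W^0+zy^\top+yz^\top$, that is,
$$Wf=W^0f+\langle y,f\rangle z+\langle z,f\rangle y . \tag{5}$$

We claim that $V_m=\tilde V_m$, where
$$\tilde V_m=V_m^0\quad(m\le r),\qquad \tilde V_m=\mathcal A+\operatorname{span}\Big\{y^i:1\le i\le \frac m{r+1}\Big\}\quad(m\ge r).$$
The product rule in (4) holds for $\tilde V$ because $\mathcal Ay^i=\mathbb Ry^i$. For $m<r$, both inner products in (5) vanish on $\tilde V_m$, so $W=W^0$ there. For $m\ge r$, the range of $W$ lies in $\mathcal A+\mathbb Ry\subseteq\tilde V_{m+1}$. Thus $\tilde V$ satisfies (4), and $V_m\subseteq\tilde V_m$.

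Conversely, $W=W^0$ on $V^0_{r-1}$ gives $V_m=V_m^0$ for $m\le r$. So $z\in V_r$ and $y=Wz-W^0z\in V_{r+1}$, which proves the claim. The functions $\mathbf 1_\omega,y,\dots,y^a$ form a basis of the functions on $\omega$. Hence $V_m$ first equals $\mathbb R^K$ at $m=a(r+1)=r_K$. ∎

**Proof of Theorem 4.** The sequence $r_K$ is strictly increasing. Let $\kappa<\infty$, take $m$ as in Lemma 1, and put $k=\dim V_\infty$. Lemma 5 gives $m\le r_k\le r_K$. If $m<r_K$, then $\kappa\le2m+2\le2r_K$. If $m=r_K$, then $k=K$ and $V_m=\mathbb R^K$, so $\kappa=2r_K+1$.

For equality, take $W$ from Lemma 6 and $H=hh^\top$ with $0\ne h\perp V_{r_K-1}$. Rescale both so that $W\pm H$ have entries in $[-1,1]$. Then $m=r_K$, so $\kappa=2r_K+1$.

It remains to solve (2). A value $a\ge4$ is never optimal, because
$$r_K\ge2(r_{K-2}+1)>2(a-2)(r_{K-a}+1)\ge a(r_{K-a}+1).$$
So $u_K=2r_K+3$ satisfies
$$u_K=\max\{u_{K-1}+2,\ 2u_{K-2}+1,\ 3u_{K-3}\}\qquad(K\ge4).$$
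Its first values are $3,5,7,11,15,23,33,47$. If three consecutive values are $23c,33c,47c$ with $c\ge1$, the recursion gives $69c,99c,141c$ for the next three. The formulas for $\kappa_K=u_K-2$ follow by induction. ∎

### S5. Proof of Theorem 5

*The threshold.* Add to each model a second network with $C_2=C_2'=0$. Then $\Delta_j=0$ for $j<\tau$, and Lemma 2 with $d=\tau$ shows that the distance tends to 0 if $ns^\tau\to0$.

Let $ns^\tau\to\infty$, and let $T$ be a distinguishing tree with $\tau$ edges. The statistic $\sum_{F\subseteq E(T)}U(T,F)$ depends only on $Y^++Y^-=2(A_1-p)/\sigma$. By (3), it converges under each model to the density of $T$ in that model. So the distance tends to 1.

*The bound $\tau\le\tau_K$.* Work on the disjoint union of the two community sets. Let $W$ act as $C$ on the first half and as $C'$ on the second. Let $\Lambda f$ be the $\pi$-mean of $f$ on the first half minus its $\pi'$-mean on the second. Then $\Lambda f_T$ is the difference between the two densities of $T$.

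Suppose that $\Lambda$ vanishes on $V_{\tau_K}$. We show by induction that it vanishes on every algebra $\mathcal A_j$ of Lemma 5, and hence on $V_\infty$. This is clear for $\mathcal A_0$. If it holds for $\mathcal A_j$, every cell has equal mass in the two halves and so meets both. The number $k$ of cells is then at most $K$.

Put $b=K-k$ and $r=r_k$, and let $y\in V_{r+1}$ be the next generator. Each cell has at most $b+1$ points in each half. It suffices to show that $y$ has the same distribution on the two halves of each cell $\omega$.

If $b=0$, this follows from $\Lambda(\mathbf 1_\omega y)=0$, since $2r_K+1\le\tau_K$.

If $b\ge1$, then $\Lambda(\mathbf 1_\omega y^i)=0$ for $i\le2b$, since $r+2b(r+1)<(2b+1)(r+1)\le\tau_K$. By invertibility of Vandermonde matrices, the two distributions agree if they have at most $2b+1$ atoms together.

The remaining case is that $y$ takes $b+1$ values on each half of $\omega$. Every other cell then has one point in each half, and $y$ is constant on it by the previous paragraph. Subtracting an element of $\mathcal A_j$, we may assume that $y$ vanishes off $\omega$. Then $\mathbf 1_\omega y^{2b+1}=y^{2b+1}\in V_{\tau_K}$. So the moments of orders $0,\dots,2b+1$ agree, which suffices for $2b+2$ atoms.

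*Sharpness.* Let $a$ attain the maximum defining $\tau_K$, and put $r=r_{K-a}$. Take $W^0$ and $z$ on $K-a$ points as in the proof of Lemma 6. Consider the law $\mathrm{Binomial}(2a+1,1/2)$ conditioned to be even, and the same law conditioned to be odd. Each has $a+1$ atoms. By the formula for finite differences, their moments agree up to order $2a$ and differ at order $2a+1$. Centre both at their common mean.

Split one of the $K-a$ points into $a+1$ points in two ways, so that $y$ has these two conditional laws there and vanishes elsewhere. Define the two models by (5), rescaled by a common factor. On the disjoint union, let $\mathcal A$ be the functions of the unsplit label, and define $\tilde V_m$ as before.

For $f\in\mathcal A+\operatorname{span}\{y,\dots,y^a\}$, formula (5) involves only moments of $y$ up to order $a+1\le2a$, and these agree in the two halves. Hence $W\tilde V_m\subseteq\tilde V_{m+1}$ for $m<(a+1)(r+1)$. The product rule holds for all $m$.

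Let $T$ have $e<(2a+1)(r+1)$ edges, and root it at a centroid. Each subtree below the root has at most $(e-1)/2<(a+1)(r+1)$ edges. Therefore
$$f_T\in\tilde V_e\subseteq\mathcal A+\operatorname{span}\{y,\dots,y^{2a}\},$$
and $\Lambda f_T=0$. On the other hand, $y\in V_{r+1}$ as in Lemma 6, and $\Lambda y^{2a+1}\ne0$. Thus $\tau=(2a+1)(r+1)=\tau_K$. ∎
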